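\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\ind}{\mathbf 1}

\title{Spearman's rho for zero-inflated count data:\\
a short proof of the formulation and of the attainable bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove the formula of Arends, Lyu, Mesfioui, Perrone and Trufin for
Spearman's rho of zero-inflated count data in a few lines, from one identity
for the sign function and one symmetry. The same expansion gives their
attainable bounds, with two misprints corrected.
\end{abstract}

\section{Introduction}

Spearman's rho ($\rho_S$) and Kendall's tau ($\tau$) measure dependence by
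comparing independent observations coordinate by coordinate. When the variables
are nonnegative and often zero, many comparisons are settled as soon as one
knows which observations vanish. It is then natural to ask how much of the
association comes from the pattern of zeros and how much from the positive
values. Since ties shrink the range of both measures, one also wants to know
their extreme values for given margins.

Decompositions of this kind go back to \citet{Pimentel2009} and
\citet{Pimentel2015}, who considered variables that are continuous away from
zero. In that setting, \citet{Arends2025b} corrected the formula for $\rho_S$.
Count data were treated by \citet{Perrone2023} for $\tau$ and by
\citet{Arends2025a} for $\rho_S$. Theorem~1 of the latter paper is the subject
of this note. The only earlier proof of it that we know is the original one,
which enumerates patterns of zeros. Four orthant probabilities are expanded into
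sixteen terms. Four of these terms are combined through a cubic polynomial
identity, and eight others are conditioned a second time to expose
cancellations. \citet{Perrone2023} and \citet{Arends2025b} start from the same
enumeration, and \citet{Hino2026} tabulate configurations in a similar way for a
cure model.

Here we split the \emph{sign of a difference} into two parts, and do so before
taking any expectation. Since $\rho_S/3$ is the mean of a product of two signs,
this produces four terms, and they are exactly the four terms of the theorem.
The enumeration, the cubic identity and the second conditioning all disappear,
and no earlier result is needed. The ingredients themselves are familiar. Sign
representations of rank correlations are classical
(\citealp{Hoeffding1948}; see also \citealp[Eq.~(7)]{Pohle2025}), separating the
zeros from the ranks of the positive values is the idea behind two-part tests
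\citep{Lachenbruch1976}, and the earlier proofs also use exchangeability to
simplify their terms. Our contribution is the short argument obtained by
combining them. Section~\ref{sec:back} fixes the notation.
Section~\ref{sec:results} states the formula, the sign identity and the bounds.
Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:concl}
concludes. The complete proof of the theorem is Section~\ref{sec:proofthm}.

\section{Background and notation}
\label{sec:back}

Let $X,Y\geq0$ have joint distribution function $H$ and margins $F,G$, and let
$(X_i,Y_i)$, $i=1,2,3$, be independent copies of $(X,Y)$. Spearman's rho is
three times the difference between the probabilities that $(X_1-X_2)(Y_1-Y_3)$
is positive and that it is negative. With $\sgn0=0$, this definition reads
\begin{equation}\label{eq:def}
  \rho_S=3\,E\bigl[\sgn(X_1-X_2)\sgn(Y_1-Y_3)\bigr].
\end{equation}

We keep the symbols of \citet{Arends2025a}. Put $p_1=P(X=0)$, $p_2=P(Y=0)$ and
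\[
  p_{ab}=P\bigl(\ind(X>0)=a,\ \ind(Y>0)=b\bigr),\qquad a,b\in\{0,1\}.
\]
Thus $p_1$ and $p_2$ are the \emph{total} masses at zero. This is their meaning
in the proofs of that paper, although its Section~2 introduces them as the added
masses only. Section~\ref{sec:ex} shows that the total masses are required.

Let $X_{ab}$ and $Y_{ab}$ have the laws of $X$ and $Y$ given the event that
defines $p_{ab}$. Variables with different subscripts are taken independent.
Set
\[
  p_1^*=P(X_{10}>X_{11}),\quad p_1^\dagger=P(X_{10}=X_{11}),\quad
  p_2^*=P(Y_{01}>Y_{11}),\quad p_2^\dagger=P(Y_{01}=Y_{11}).
\]
Finally, let $S^*=\{X_1>0,Y_1>0,X_2>0,Y_3>0\}$ and
\[
  \rho_{S^*}=3\,E\bigl[\sgn(X_1-X_2)\sgn(Y_1-Y_3)\mid S^*\bigr],
\]
and let $\rho_{S_{11}}$ be Spearman's rho of the law of $(X,Y)$ given $X>0$ and
$Y>0$. Below, a quantity conditioned on a null event always has coefficient
zero, and the product is read as zero.

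\section{Formulation and attainable bounds}
\label{sec:results}

\subsection{Formulation of Spearman's rho for zero-inflated count data}

The following is Theorem~1 of \citet{Arends2025a}. Its proof uses only
nonnegativity, so we state it for all nonnegative variables, whether discrete,
continuous or mixed.

\begin{theorem}\label{thm:main}
For every pair of nonnegative random variables $(X,Y)$,
\begin{equation}\label{eq:main}
\begin{split}
  \rho_S={}&p_{11}(1-p_1)(1-p_2)\rho_{S^*}
  +3p_{11}\Bigl(p_{10}\bigl(1-2p_1^*-p_1^\dagger\bigr)
               +p_{01}\bigl(1-2p_2^*-p_2^\dagger\bigr)\Bigr)\\
  &+3(p_{00}p_{11}-p_{01}p_{10}).
\end{split}
\end{equation}
\end{theorem}

The proof, in Section~\ref{sec:proofthm}, consists of inserting into
Eq.~\eqref{eq:def} the identity
\begin{equation}\label{eq:split}
  \sgn(x-x')=\ind(x>0)\ind(x'>0)\sgn(x-x')+\bigl(\ind(x>0)-\ind(x'>0)\bigr),
  \qquad x,x'\geq0.
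\end{equation}
To verify it, note that the second summand vanishes if both numbers are
positive. Otherwise the first summand vanishes and the second is the required
sign.

\subsection{Attainable bounds for Spearman's rho}

Now let $X,Y$ take values in $\{0,1,2,\dots\}$, with fixed margins and
$0<p_1,p_2<1$. Write $\rho_{S_{11}}^{\max}$ and $\rho_{S_{11}}^{\min}$ for the
values of $\rho_{S_{11}}$ under the Fr\'echet--Hoeffding bounds
$H=\min\{F,G\}$ and $H=\max\{F+G-1,0\}$, respectively. This is how these two
symbols are used in the proof of \citet{Arends2025a}.

For the upper bound we may assume $p_1\leq p_2$, since $\rho_S$ is symmetric in
$X$ and $Y$. Define positive integers $\tilde s,\tilde u$ by
\[
  F(\tilde s-1)\leq p_2<F(\tilde s),\qquad
  G(\tilde u-1)<F(\tilde s)\leq G(\tilde u).
\]
If $F(\tilde s)=1$ and $Y$ is unbounded, read $G(\tilde u-1)=G(\tilde u)=1$.
For the lower bound with $p_1+p_2<1$, define positive integers
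$\tilde s',\tilde u',\tilde t',\tilde v'$ by
\begin{alignat*}{2}
  &F(\tilde s'-1)\leq1-p_2<F(\tilde s'),\qquad
  &&G(\tilde u'-1)\leq1-F(\tilde s'-1)<G(\tilde u'),\\
  &G(\tilde t'-1)\leq1-p_1<G(\tilde t'),\qquad
  &&F(\tilde v'-1)\leq1-G(\tilde t'-1)<F(\tilde v').
\end{alignat*}
Put $w(x,y)=1-F(x)-G(y)$ and
\begin{align*}
  K_1={}&p_2w(\tilde s'-1,0)+\bigl(G(\tilde u'-1)-p_2\bigr)^2\\
  &+w(\tilde s'-1,\tilde u'-1)
    \bigl(\min\{1-p_1,G(\tilde u')\}-2p_2+G(\tilde u'-1)\bigr),\\
  K_2={}&p_1w(0,\tilde t'-1)+\bigl(F(\tilde v'-1)-p_1\bigr)^2\\
  &+w(\tilde v'-1,\tilde t'-1)
    \bigl(\min\{1-p_2,F(\tilde v')\}-2p_1+F(\tilde v'-1)\bigr).
\end{align*}

\begin{proposition}\label{prop:bounds}
If $p_1\leq p_2$, the largest value of $\rho_S$ for the margins $F,G$ is
\begin{equation}\label{eq:max}
\begin{split}
  \rho_S^{\max}={}&(1-p_2)^3\rho_{S_{11}}^{\max}+3p_2(1-p_2)\\
  &+3\bigl(p_2-F(\tilde s-1)\bigr)
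   \Bigl(F(\tilde s)\bigl(p_2-G(\tilde u)-G(\tilde u-1)\bigr)
         +G(\tilde u)G(\tilde u-1)\Bigr).
\end{split}
\end{equation}
If $p_1>p_2$, the same holds with $X$ and $Y$ interchanged. The smallest value
is $\rho_S^{\min}=-3(1-p_1)(1-p_2)$ if $p_1+p_2\geq1$, and otherwise
\begin{equation}\label{eq:min}
\begin{split}
  \rho_S^{\min}={}&w(0,0)^3\rho_{S_{11}}^{\min}
     +3w(0,0)(p_1p_2-p_1-p_2)-3p_1p_2\\
  &-3w(\tilde s',0)K_1-3w(0,\tilde t')K_2\\
  &+3w(\tilde s'-1,\tilde u'-1)\,w(\tilde s',0)\,w(0,\tilde t')\,
     \ind(\tilde s'=\tilde v').
\end{split}
\end{equation}
\end{proposition}

This is Proposition~1 of \citet{Arends2025a} with two corrections. There, the
statement interchanges the two cases of the upper bound, although the proof
arrives at Eq.~\eqref{eq:max}, and the last term of Eq.~\eqref{eq:min} lacks the
factor~$3$. Section~\ref{sec:proofprop} derives both bounds from a single
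computation.

\section{Examples}
\label{sec:ex}

Let $(X,Y)$ be uniform on $\{(0,0),(1,0),(1,1),(2,2)\}$. Then
Eq.~\eqref{eq:def} gives $\rho_S=45/64$. Here $p_1=1/4$, $p_2=1/2$, $p_1^*=0$,
$p_1^\dagger=1/2$ and $\rho_{S^*}=\rho_{S_{11}}=3/4$, so the right-hand side of
Eq.~\eqref{eq:main} is $(9+12+24)/64$. Replacing $p_1$ or $p_2$ by a smaller
number would increase the first summand and break the equality, so these must be
the total masses at zero. The pair is comonotone, and Eq.~\eqref{eq:max} with
$\tilde s=\tilde u=1$ returns the same value, $(6+48-9)/64$.

Next let $(X,Y)$ be uniform on $\{(0,1),(1,1),(1,0)\}$. This pair is
countermonotone, with $\rho_S=-1/3$. We have $p_1=p_2=1/3$,
$\tilde s'=\tilde t'=\tilde u'=\tilde v'=1$, $\rho_{S_{11}}=0$ and
$K_1=K_2=2/9$. The three lines of Eq.~\eqref{eq:min} equal $-8/9$, $4/9$ and
$1/9$, with sum $-1/3$. Without the last factor~$3$ the sum would be $-11/27$,
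which these margins cannot attain.

\section{Conclusion}
\label{sec:concl}

The formula of \citet{Arends2025a} is the expansion of a product of two
binomials. Its terms are a concordance between positive values, two
Mann--Whitney-type contrasts, and the covariance of the indicators of $X>0$ and
$Y>0$. Ties among positive values need no separate treatment, because they have
sign zero. The same expansion gives the attainable bounds and, as remarked in
Section~\ref{sec:proofthm}, the corresponding formula for Kendall's tau.

\section*{Supplementary material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proof of Theorem 1}
\label{sec:proofthm}

Put $I_i=\ind(X_i>0)$, $J_i=\ind(Y_i>0)$, $A=I_1I_2\sgn(X_1-X_2)$ and
$B=J_1J_3\sgn(Y_1-Y_3)$. By Eq.~\eqref{eq:split}, the two signs in
Eq.~\eqref{eq:def} are $A+(I_1-I_2)$ and $B+(J_1-J_3)$. Hence
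\begin{equation}\label{eq:four}
  \rho_S/3=E[AB]+E[A(J_1-J_3)]+E[B(I_1-I_2)]+E[(I_1-I_2)(J_1-J_3)].
\end{equation}
Since $I_1J_1I_2J_3$ is the indicator of $S^*$, the first term is
$p_{11}(1-p_1)(1-p_2)\rho_{S^*}/3$. By independence of the copies, the last term
is
\[
  \Cov(I_1,J_1)=p_{11}-(p_{11}+p_{10})(p_{11}+p_{01})=p_{00}p_{11}-p_{01}p_{10}.
\]
Exchanging copies $1$ and $2$ changes the sign of $A$ and fixes both $J_3$ and
$J_1J_2$, so $E[AJ_3]=0=E[AJ_1J_2]$. The second term is therefore
\[
  E[AJ_1(1-J_2)]=p_{11}p_{10}\,E[\sgn(X_{11}-X_{10})]
  =p_{11}p_{10}\bigl(1-2p_1^*-p_1^\dagger\bigr),
\]
because $I_1J_1I_2(1-J_2)$ is the indicator of
$\{X_1>0,Y_1>0\}\cap\{X_2>0,Y_2=0\}$. Interchanging the roles of $X$ and $Y$,
the third term is $p_{11}p_{01}(1-2p_2^*-p_2^\dagger)$. This proves
Eq.~\eqref{eq:main}. \qed

\begin{remark}
Kendall's tau is $\tau=E[\sgn(X_1-X_2)\sgn(Y_1-Y_2)]$, so it equals the
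right-hand side of Eq.~\eqref{eq:four} with the index $3$ replaced by $2$. The
first term becomes $p_{11}^2\tau_{11}$, where $\tau_{11}$ is Kendall's tau given
$X>0$ and $Y>0$. The other three terms double, since
$E[A(J_1-J_2)]=2E[AJ_1]$ and $E[(I_1-I_2)(J_1-J_2)]=2\Cov(I_1,J_1)$. This is
Theorem~1 of \citet{Perrone2023}.
\end{remark}

\section{Proof of Proposition 1}
\label{sec:proofprop}

It is known that the extremes occur at the Fr\'echet--Hoeffding bounds
\citep{Mesfioui2005}, and we recall the standard reason. The functions
$f(x)=E[\sgn(x-X)]$ and $g(y)=E[\sgn(y-Y)]$ are bounded, nondecreasing and
determined by the margins, and $E[f(X)]=0$. Conditioning on $(X_1,Y_1)$ in
Eq.~\eqref{eq:def}, and writing $f$ and $g$ as sums of their increments, gives
\begin{align*}
  \rho_S&=3\Cov\bigl(f(X),g(Y)\bigr)\\
  &=3\sum_{x,y\geq0}\bigl(f(x+1)-f(x)\bigr)\bigl(g(y+1)-g(y)\bigr)
      \bigl(H(x,y)-F(x)G(y)\bigr).
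\end{align*}
This is nondecreasing in $H$, and $\max\{F+G-1,0\}\leq H\leq\min\{F,G\}$. So,
with $U$ uniform on $(0,1)$ and $X=F^{-1}(U)$, the maximum is attained by
$Y=G^{-1}(U)$ and the minimum by $Y=G^{-1}(1-U)$.

We treat these two pairs together. Let $Q=\{X>0,Y>0\}$, and write $E[Z;C]$ for
$E[Z\ind_C]$. When $p_{11}>0$, we shall see that each pair satisfies the
following, almost surely, for some $\eta\in\{-1,1\}$ and integers $s,t\geq1$.
\begin{itemize}
\item[(i)] $\eta X_{10}\leq\eta s\leq\eta X_{11}$ and
  $\eta Y_{01}\leq\eta t\leq\eta Y_{11}$, whenever these variables are defined.
\item[(ii)] Within $Q$, the values of $Y$ on $\{X=s\}$ are at most those on
  $\{X\neq s\}$, and the values of $X$ on $\{Y=t\}$ are at most those on
  $\{Y\neq t\}$.
\end{itemize}
Property~(i) was observed by \citet{Perrone2023}. Put
\[
  \varepsilon=P(X=s,Y=0),\quad \delta=P(X=0,Y=t),\quad m=P(X=s,Y>0),
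\]
and $a(x)=E[\sgn(x-X);Q]$, $b(y)=E[\sgn(y-Y);Q]$. For values $x$ of $X_{11}$ and
$y$ of $Y_{11}$, property~(i) gives
\begin{align*}
  c(x)&:=E[\sgn(x-X);X>0,Y=0]=\eta\bigl(p_{10}-\varepsilon\ind(x=s)\bigr),\\
  d(y)&:=E[\sgn(y-Y);X=0,Y>0]=\eta\bigl(p_{01}-\delta\ind(y=t)\bigr).
\end{align*}
Evaluate $a,c$ at $X$ and $b,d$ at $Y$. Conditioning on $(X_1,Y_1)$ in the terms
found in Section~\ref{sec:proofthm} yields
\begin{equation}\label{eq:scores}
  \rho_S/3=E\bigl[(a+c)(b+d)+c+d;\,Q\bigr]+p_{00}p_{11}-p_{01}p_{10}.
\end{equation}
Here $3E[ab;Q]=p_{11}^3\rho_{S_{11}}$, and $E[a;Q]=E[b;Q]=0$ by exchanging two
copies. Moreover,
\[
  E[b;Q\cap\{X=s\}]=\kappa-m(p_{11}-m),\qquad
  \kappa:=\sum_{y\geq1}P(X=s,Y=y)\,P\bigl(X\notin\{0,s\},Y=y\bigr).
\]
Indeed, the left-hand side is the integral of $\sgn(Y_1-Y_2)$ over the event
that both copies lie in $Q$ and $X_1=s$. The part where $X_2=s$ contributes zero
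by exchange. The rest has probability $m(p_{11}-m)$, and by~(ii) the sign there
is $-1$ except for ties, which have probability $\kappa$. The same argument
applies with $X$ and $Y$ interchanged. Expanding Eq.~\eqref{eq:scores} now gives
\begin{equation}\label{eq:master}
\begin{split}
  \rho_S/3={}&p_{11}^3\rho_{S_{11}}/3
   +p_{11}\bigl(p_{00}+p_{01}p_{10}+\eta p_{10}+\eta p_{01}\bigr)-p_{01}p_{10}\\
  &-\eta\varepsilon L_1-\eta\delta L_2+\varepsilon\delta\,P(X=s,Y=t),
\end{split}
\end{equation}
where $L_1=m(m+1-p_{11}+\eta p_{01})+\kappa$, and $L_2$ is the same quantity
with $(X,s)$ and $(Y,t)$ interchanged. What remains is to read off lengths of
intervals.

\subsection{Upper bound}

Let $Y=G^{-1}(U)$ and $p_1\leq p_2$. Then $Q=\{U>p_2\}$, so $p_{11}=1-p_2$,
$p_{00}+p_{10}=p_2$ and $p_{01}=\delta=0$. Both variables are nondecreasing in
$U$, so (i) and~(ii) hold with $\eta=1$, $s=\tilde s$ and $t=1$. We have
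$\varepsilon=p_2-F(\tilde s-1)$ and $m=F(\tilde s)-p_2$.

Within $Q$, the events $\{X=s\}$ and $\{X\neq s\}$ lie on either side of
$U=F(\tilde s)$. Only $y=\tilde u$ can therefore contribute to $\kappa$, and
\begin{align*}
  L_1&=\bigl(F(\tilde s)-p_2\bigr)F(\tilde s)
      +\bigl(F(\tilde s)-G(\tilde u-1)\bigr)\bigl(G(\tilde u)-F(\tilde s)\bigr)\\
     &=-F(\tilde s)\bigl(p_2-G(\tilde u)-G(\tilde u-1)\bigr)
       -G(\tilde u)G(\tilde u-1).
\end{align*}
With these values, Eq.~\eqref{eq:master} is Eq.~\eqref{eq:max}.

\subsection{Lower bound}

Let $Y=G^{-1}(1-U)$, so that $Q=\{p_1<U<1-p_2\}$. If $p_1+p_2\geq1$, then
$p_{11}=0$, $p_{10}=1-p_1$ and $p_{01}=1-p_2$, and Theorem~\ref{thm:main} gives
$\rho_S=-3(1-p_1)(1-p_2)$.

Otherwise $p_{11}=w(0,0)$, $p_{10}=p_2$, $p_{01}=p_1$ and $p_{00}=0$. Since $X$
is nondecreasing and $Y$ nonincreasing in $U$, (i) and~(ii) hold with
$\eta=-1$, $s=\tilde s'$ and $t=\tilde t'$. We have
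$\varepsilon=-w(\tilde s',0)$, $\delta=-w(0,\tilde t')$ and
$m=w(\tilde s'-1,0)$.

Within $Q$, the events $\{X=s\}$ and $\{X\neq s\}$ now lie on either side of
$U=F(\tilde s'-1)$, so only $y=\tilde u'$ can contribute to $\kappa$. The event
$Q\cap\{Y=\tilde u'\}$ has probability
$\min\{1-p_1,G(\tilde u')\}-G(\tilde u'-1)$, of which
$\theta=w(\tilde s'-1,\tilde u'-1)$ lies in $\{X=s\}$. Put
$\mu=\min\{1-p_1,G(\tilde u')\}-p_2$ and
$\gamma=G(\tilde u'-1)-p_2=m-\theta$. Then $\kappa=\theta(\mu-m)$, and
\[
  L_1=m(m+p_2)+\theta(\mu-m)=p_2m+\gamma^2+\theta(\mu+\gamma)=K_1.
\]
By symmetry, $L_2=K_2$.

Finally, we have $1-G(\tilde t')<p_1\leq F(\tilde s'-1)$ and
$1-G(\tilde t'-1)\leq1-p_2<F(\tilde s')$. Hence
\[
  \{X=\tilde s',Y=\tilde t'\}=\{F(\tilde s'-1)<U<1-G(\tilde t'-1)\}.
\]
The same inequalities show that the three conditions
$w(\tilde s'-1,\tilde t'-1)\geq0$, $\tilde v'=\tilde s'$ and
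$\tilde u'=\tilde t'$ are equivalent. Therefore
$P(X=\tilde s',Y=\tilde t')=w(\tilde s'-1,\tilde u'-1)\ind(\tilde s'=\tilde v')$,
and Eq.~\eqref{eq:master} is Eq.~\eqref{eq:min}. \qed

\end{document}
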